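# ALGEBRAIC ADVERSARIAL ATTACKS ARE COMPLETE ON QUANTISED INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algebraic adversarial example alters the explanation of a neural network by moving the input along a symmetry of the first layer, which leaves the output fixed. We prove a converse. Take a network of any depth and any weights, with sigmoid, tanh, softplus, SiLU, Mish, GELU or softmax units, and quantise its inputs with step $1/N$. Outside a proportion $O(N^{-1+\eta})$ of inputs, every quantised input with the same output comes from a symmetry of the minimal first layer, up to a fixed finite group. The exponent $-1$ is optimal, and an approximate version holds when outputs agree to $O(\log N)$ bits. We deduce a necessary and sufficient condition for integrated gradients to be attackable at typical quantised inputs. The proofs rest on an Ax–Lindemann theorem for neural networks: a network that is constant on an algebraic arc is constant on its affine hull.

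## 1. Introduction

Integrated gradients [3] explains the output of a neural network by dividing it among the input features. The explanation is unreliable if an adversary can change it while the output stays the same.

Simpson et al. [1] found an attack of this kind that needs no optimisation. If a network has the form $F(x)=f(Wx)$, it is invariant under translations by $\ker W$ and under the group $P_W=\{g\in \mathrm{GL}_n(\mathbb R):Wg^t=W\}$. Integrated gradients in general is not. This gives a sufficient condition for an attack, and leaves open how much it misses. Deeper layers might create further symmetries, symmetries might be nonlinear, and an attack might use no symmetry at all.

We settle these questions for the standard smooth activations, with no genericity assumption on the weights. There are three contributions:

1. We prove that a network which is constant on an algebraic arc is constant on its affine hull (Theorem 1).
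2. We determine all semialgebraic input symmetries. Once $W$ is chosen minimal, they preserve $Wx$ up to a finite group. In particular, the group found in [1] has finite index in the full affine symmetry group (Proposition 3 and Theorem 2).
3. We show that at almost every quantised input, every output-preserving attack is algebraic, however it was found (Theorem 3). This gives a zero–one law for integrated gradients (Theorem 4). With $W$ replaced by a polynomial map, the classification extends to dot-product attention and SwiGLU (Theorem 5).

Section 2 reviews earlier work and Section 3 fixes the class of networks. Sections 4, 5 and 6 prove the three contributions in turn, and Section 7 discusses limitations. We use basic o-minimal and real algebraic geometry, for which see [21, 22].

## 2. Adversarial Attacks and Symmetry

We use the definition of [1], with the maximum norm as in [2].

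**Definition 1.** Let $F$ be a network, $\phi$ an explainability model and $\varepsilon>0$. A point $\tilde x$ is an *adversarial example* for $x$ if
$$\|\tilde x-x\|\le\varepsilon,\qquad F(\tilde x)=F(x),\qquad \phi(F,\tilde x)\ne\phi(F,x).$$

Ghorbani et al. [4] and Dombrowski et al. [5] attack explanations by optimisation, preserving the label or approximately preserving the output. Simpson et al. [1, 2] preserve the output exactly by using symmetries. They give no converse.

The closest results on symmetry concern identifiability. Fefferman [6] and Vlačić and Bölcskei [7] determine when two tanh networks compute the same function, which controls their affine symmetries. Pacini et al. [8] classify equivariant layers with pointwise activations. Shahverdi et al. [9] reduce equivariance of a network to that of its layers, assuming identifiability. These works do not treat nonlinear input symmetries or coincidences between individual inputs. Benedetti et al. [10] study collisions in a different regime, that of random networks with binary inputs.

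Combining functional transcendence with the Pila–Wilkie theorem [16] is a strategy due to Pila and Zannier [19]. We use the counting theorems of Pila [17] and Habegger [18]. Proposition 1 adapts the method of Ax [11], using Maurer–Cartan forms in the spirit of [13]. Related transcendence results for the error function appear in [14]. The induction in Theorem 1 is modelled on Risch's structure theorem [15].

## 3. Smooth Networks and Integrated Gradients

Let $\Phi$ be the standard normal distribution function.

**Definition 2.** Let $\mathcal N_n$ be the smallest real vector space of functions $\mathbb R^n\to\mathbb R$ that contains the affine functions and, for all $h,z,z_1,\dots,z_k\in\mathcal N_n$, contains
$$\log(1+e^{z}),\qquad h\,\Phi(z),\qquad \frac{h}{1+e^{z_1}+\dots+e^{z_k}}. \tag{1}$$
A *smooth network* is a map $F:\mathbb R^n\to\mathbb R^m$ with components in $\mathcal N_n$. Its *architecture* is the finite sequence of operations that builds it. Its *weights* are the coefficients of the linear combinations.

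The class contains softplus, softmax, the sigmoid $\sigma$, $\tanh z=2\sigma(2z)-1$, SiLU $z\sigma(z)$, GELU $z\Phi(z)$, and Mish $z-z/(1+e^z+e^{2z-\log2})$. These may be mixed freely. Convolutions, skip connections and unrolled LSTM or GRU cells are allowed.

We use two properties.

- **(N1)** A smooth network is real analytic, and its derivatives of every order have polynomial growth. This follows from (1) and the chain rule.
- **(N2)** For a fixed architecture, $F(x)$ is definable, jointly in $x$ and the weights, in the real field expanded by $\exp$ and $\Phi$. This structure is o-minimal [20].

**Definition 3.** A *minimal first layer* of $F$ is an $r\times n$ matrix $W$ of rank $r$ with
$$\ker W=\bigcap_{x}\ker DF(x).$$
We write $F(x)=f(Wx)$, and let $\Gamma$ be the group of invertible affine maps $\gamma$ of $\mathbb R^r$ with $f\circ\gamma=f$.

The map $f$ is a smooth network, since it is $F$ composed with a right inverse of $W$. It has no *invariant direction*, meaning no $u\ne0$ with $f(a+tu)=f(a)$ for all $a,t$. In a layered network, $\ker W$ is the kernel of the first weight matrix, unless the later layers discard a further direction identically.

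For a fixed base-point $x'$, integrated gradients assigns to feature $i$ the value
$$\mathrm{IG}_i(x)=(x_i-x_i')\,g_i(x),\qquad g_i(x)=\int_0^1\partial_iF(x'+t(x-x'))\,dt\in\mathbb R^m. \tag{2}$$
Feature $i$ is a *dummy* if $\partial_iF\equiv0$.

A *Nash map* is an analytic semialgebraic map on a connected open semialgebraic set. A semialgebraic map on an open set is Nash on each of finitely many open pieces, outside a set of lower dimension [22].

## 4. The Level Sets of Neural Networks

We begin with an inequality of Ax–Schanuel type. The case $q=0$ is Ax's theorem [11], and the general case is needed for GELU. Let $M$ be the fraction field of the ring of real analytic functions of $t\in\mathbb R$.

**Proposition 1.** *Let $u_1,\dots,u_p,v_1,\dots,v_q$ be analytic functions of $t$, with $p+q\ge1$. Suppose that the $u_i$ are $\mathbb Q$-linearly independent modulo constants, and that the $v_k$ are non-constant and distinct up to sign. Then the field $L=\mathbb R(u_i,e^{u_i},v_k,\Phi(v_k))$ has transcendence degree at least $p+q+1$ over $\mathbb R$.*

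*Proof.* Let $\Omega$ be the space of Kähler differentials of $M$ over $\mathbb R$. Let $\iota$ be contraction with $d/dt$, so that $\iota(a\,db)=ab'$, and let $\mathcal L=\iota d+d\iota$. Put
$$\omega(u)=e^{-u}d(e^u)-du.$$
This form is closed and killed by $\iota$. It is $\mathbb Q$-linear in $u$ and vanishes on constants. We use three standard facts [11, 12].

- **(D1)** Elements of $M$ are algebraically independent over $\mathbb R$ exactly when their differentials are $M$-linearly independent.
- **(D2)** If forms killed by $\mathcal L$ are $\mathbb R$-linearly independent, they are $M$-linearly independent. (Apply $\mathcal L$ to a shortest relation with one coefficient equal to $1$.)
- **(D3)** If functions $w_i$ are $\mathbb Q$-linearly independent modulo constants, the forms $\omega(w_i)$ are $\mathbb R$-linearly independent. (Expand the coefficients of a relation in a $\mathbb Q$-basis and apply [12, Proposition 4].)

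If some $v_k^2$ is not a rational combination of the $u_i$ plus a constant, append it to the $u_i$. This raises $p$ by one and the transcendence degree by at most one. We may therefore assume that every $v_k^2$ is such a combination, and so $p\ge1$.

Put $Y_k=\Phi(v_k)$ and $E_k=\Phi'(v_k)$. Each $E_k$ is algebraic over $L$. Define
$$\alpha_k=\omega(-v_k^2/2)=\frac{dE_k}{E_k}+v_k\,dv_k,\qquad \theta_k=dY_k-E_k\,dv_k-Y_k\alpha_k .$$
Each $\alpha_k$ is a non-zero rational combination of the $\omega(u_i)$. Direct computation gives $\iota\theta_k=0$ and $d\theta_k=\alpha_k\wedge\theta_k$. Hence $\mathcal L$ kills all the $\omega(u_i)$ and $\theta_k$.

These $p+q$ forms lie in the $M$-span of $dL$, whose dimension is the transcendence degree of $L$. They also lie in $\ker\iota$, while $du_1$ does not. By (D2), it suffices to show that they are $\mathbb R$-linearly independent.

Suppose they are not. By (D3), every relation involves some $\theta_k$. Choose one involving as few as possible, and renumber it as
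$$\sum_{k=1}^l a_k\theta_k+\beta=0,\qquad a_1=1,\quad a_k\in\mathbb R\setminus\{0\}, \tag{3}$$
where $\beta$ is a real combination of the $\omega(u_i)$. By minimality and (D2), the forms $\omega(u_1),\dots,\omega(u_p),\theta_2,\dots,\theta_l$ are $M$-linearly independent. Applying $d$ to (3) and eliminating $\theta_1$ gives
$$\sum_{k=2}^l a_k(\alpha_k-\alpha_1)\wedge\theta_k-\alpha_1\wedge\beta=0 .$$
Thus $\alpha_k=\alpha_1$ for $k\le l$, and $\beta=b\alpha_1$ for some real $b$.

Put $s=v_1^2$. By (D3), $v_k^2=s+c_k$ for constants $c_k$. These are distinct, because the $v_k$ are distinct up to sign. Set
$$b_k=a_ke^{-c_k/2},\qquad H=\frac{\sum_{k\le l} a_kY_k-b}{E_1}.$$
Equation (3) becomes $dH=\tfrac12\big(H+\sum_k b_k/v_k\big)\,ds$. By (D1), $H$ is algebraic over $\mathbb R(s)$, and
$$2\frac{dH}{ds}-H=\sum_{k\le l}\frac{b_k}{v_k}. \tag{4}$$

Take a finite Galois extension of $\mathbb C(s)$ containing $H,v_1,\dots,v_l$. Its Galois group commutes with $d/ds$ and acts on $v_k$ by a sign character $\chi_k$. For $k\ge2$ we have $\chi_k\neq\chi_1$, since $s(s+c_k)$ is not a square in $\mathbb C(s)$. Projecting (4) onto its $\chi_1$-component gives $H_1\in v_1\mathbb C(s)\subseteq\mathbb C(v_1)$ with
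$$\frac{dH_1}{dv_1}=v_1H_1+1 .$$
A rational solution has no finite pole, by comparing pole orders. It is not a polynomial, by comparing degrees. This is a contradiction. ∎

**Theorem 1.** *Let $F$ be a smooth network and $\psi:U\to\mathbb R^n$ a Nash map. If $F\circ\psi$ is constant, then $F$ is constant on the affine hull of $\psi(U)$.*

*Proof.* We may assume that $F$ is scalar and $F\circ\psi=0$. After composing $F$ with an affine parametrisation of the hull, we may assume that the hull is $\mathbb R^n$.

Shrinking $U$ to an open cube does not change the hull, by analyticity, and a cube is Nash diffeomorphic to a Euclidean space. In that space, pass a polynomial curve through $n+1$ points with affinely independent images. We obtain a Nash arc $c:\mathbb R\to\mathbb R^n$ with $F\circ c=0$. The functions $1,c_1,\dots,c_n$ are $\mathbb R$-linearly independent and algebraic over $\mathbb R(t)$.

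Write $\bar h=h\circ c$. We will place $F$ in a module on which the restriction $h\mapsto\bar h$ is injective.

Given three finite lists $(z_i),(y_j),(v_k)$ of analytic functions on $\mathbb R^n$, let $\mathcal A$ be the ring of analytic functions on $\mathbb R^n$ that are algebraic over $\mathcal B=\mathbb R[e^{z_i},\Phi(v_k)]$. Let $\mathcal M$ be the $\mathcal A$-module generated by $1,x_1,\dots,x_n$ and the $y_j$. Call the lists a *frame* if:

- **(a)** $z_i,v_k\in\mathcal M$ and $e^{y_j}\in\mathcal A$;
- **(b)** the $\bar z_i$ and $\bar y_j$ are jointly $\mathbb Q$-linearly independent modulo constants, and the $\bar v_k$ are non-constant and distinct up to sign;
- **(c)** the functions $t,e^{\bar z_i},\bar y_j,\Phi(\bar v_k)$ are algebraically independent over $\mathbb R$.

The empty lists form a frame, for which $\mathcal M$ consists of the affine functions.

*Step 1: for a frame, restriction is injective on $\mathcal M$.* By (c), it is injective on $\mathcal B$. A non-zero $a\in\mathcal A$ satisfies a polynomial equation over $\mathcal B$ with non-zero constant term. Hence $\bar a\ne0$, and $\bar a$ is algebraic over $\bar{\mathcal B}$.

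Let $K$ be the fraction field of $\bar{\mathcal A}$. By (c), $K$ and $\mathbb R(c)$ are algebraically independent over $\mathbb R$. Since $\mathbb R$ is algebraically closed in $M$, the extension $K/\mathbb R$ is regular. The two fields are therefore linearly disjoint [23, VIII §4], and $1,c_1,\dots,c_n$ remain linearly independent over $K$.

By (c), the $\bar y_j$ are algebraically independent over $K(c)$. So $1,c_i,\bar y_j$ are linearly independent over $K$, which proves the claim. Note also that every element of $\bar{\mathcal M}$ is algebraic over the field generated by the functions in (c).

*Step 2: extending a frame.* Append one function to a frame: a new $z\in\mathcal M$, a new $v\in\mathcal M$, or a new $y$ with $e^y\in\mathcal A$. We claim that if (b) still holds, the result is a frame.

Condition (a) persists because $\mathcal A$ and $\mathcal M$ only grow. For (c), apply Proposition 1 to the enlarged lists, taking the $\bar z_i$ and $\bar y_j$ as the functions $u$. By Step 1 for the old frame, the field $L$ is algebraic over the field generated by the enlarged list in (c). That list has exactly $p+q+1$ members, so they are algebraically independent.

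*Step 3: the operations (1).* Let $w\in\mathcal M$. Below, $\nu$ denotes a positive integer, and $\ell$ denotes an integer combination of the $z_i$ and $y_j$ plus a real constant. Thus $\ell\in\mathcal M$ and $e^\ell\in\mathcal A$.

- *We can arrange that $e^w\in\mathcal A$.* Append $w$ to the $z_i$ if (b) permits. Otherwise $\nu\bar w=\bar\ell$ for some $\nu,\ell$. Step 1 gives $\nu w=\ell$, so $e^w$ already lies in $\mathcal A$.
- *We can arrange that $\Phi(w)\in\mathcal A$.* Append $w$ to the $v_k$ if (b) permits. Otherwise $\bar w$ is constant or equals some $\pm\bar v_k$. By Step 1, $w$ is constant or equals $\pm v_k$, and $\Phi(-v_k)=1-\Phi(v_k)$.
- *We can arrange that $y=\log(1+e^w)\in\mathcal M$.* First arrange that $e^w\in\mathcal A$, so that $e^y\in\mathcal A$. Append $y$ to the $y_j$ if (b) permits. Otherwise $\nu\bar y=\bar\ell$. The elements $e^{\nu y}$ and $e^\ell$ of $\mathcal A$ then have the same restriction, so they are equal. Hence $y=\ell/\nu\in\mathcal M$.

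The ring $\mathcal A$ contains the reciprocal of each of its nowhere vanishing elements, and $\mathcal M$ is an $\mathcal A$-module. Following the operations that build $F$, we therefore reach a frame with $F\in\mathcal M$. Since $\bar F=0$, Step 1 gives $F=0$. ∎

For instance, no non-constant smooth network on the plane has a level set containing an arc of a circle.

**Corollary 1.** *A smooth network that agrees with a semialgebraic map on a non-empty open set is affine.*

*Proof.* The network $F(x)-y$ vanishes on the graph of a Nash map. The affine hull of that graph projects onto $\mathbb R^n$, and it lies in the graph of $F$ by Theorem 1. ∎

## 5. The Full Symmetry Group and its Lie Algebra

Let $F,W,f,\Gamma$ be as in Definition 3, and put
$$Z=\{(x,y):F(x)=F(y)\},\qquad Z_\gamma=\{(x,y):Wy=\gamma(Wx)\}\quad(\gamma\in\Gamma).$$
Then $Z$ is the zero set of a smooth network, and $Z_\gamma\subseteq Z$. Call an affine subspace of $\mathbb R^n\times\mathbb R^n$ *dominant* if it projects onto the first factor.

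**Proposition 2.** *Every dominant affine subspace $A\subseteq Z$ lies in some $Z_\gamma$.*

*Proof.* The subspace $A'=(W\times W)(A)$ projects onto $\mathbb R^r$, so it contains the graph of an affine map $\gamma$. We have $f\circ\gamma=f$. A non-zero vector killed by the linear part of $\gamma$ would be an invariant direction of $f$. Hence $\gamma$ is invertible, and $\gamma\in\Gamma$.

If $A'$ were larger than this graph, it would be parallel to some $(0,w)\ne0$. Then $f(\gamma a+tw)=f(a)=f(\gamma a)$ for all $a,t$, and $w$ would be an invariant direction. ∎

**Proposition 3.** *Let $T:U\to\mathbb R^n$ be a Nash map with $U\subseteq\mathbb R^n$ and $F\circ T=F$ on $U$. Then there is $\gamma\in\Gamma$ with $WT(x)=\gamma(Wx)$ for all $x\in U$.*

*Proof.* The affine hull of the graph of $T$ is dominant, and it lies in $Z$ by Theorem 1. Apply Proposition 2. ∎

It remains to bound $\Gamma$. Theorem 1 does not do this directly, because a one-parameter subgroup need not be algebraic.

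**Theorem 2.** *The group $\Gamma$ is finite, and its order is bounded in terms of the architecture.*

*Proof.* The group $\Gamma$ is a closed subgroup of the affine group. By (N2), it has finitely many components. We show that its Lie algebra is zero, after two observations.

First, every Nash arc $\tau\mapsto\gamma_\tau$ in $\Gamma$ is constant. Indeed, Theorem 1 and Proposition 2, applied to $f$, show that the image of $(\tau,a)\mapsto(a,\gamma_\tau a)$ lies in the graph of a single map.

Second, the stabiliser in $\Gamma$ of any point is finite. With that point as origin, the stabiliser consists of the $g\in\mathrm{GL}_r(\mathbb R)$ that preserve every homogeneous Taylor component of $f$. It is thus a real algebraic group. If it were infinite, it would contain a non-constant Nash arc.

Now let the vector field $a\mapsto Xa+b$ generate a flow $\gamma_t$ in $\Gamma$. Write $X=S+J$, with $S$ semisimple, $J$ nilpotent and $SJ=JS$. We have $\mathbb R^r=\ker S\oplus\operatorname{im}S$, and $X$ is invertible on $\operatorname{im}S$. After moving the origin, we may assume $Sb=0$.

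The flow $\pi_t$ of $a\mapsto Ja+b$ is then polynomial in $t$ and commutes with $e^{tS}$, and $\gamma_t=\pi_te^{tS}$. Hence $f(e^{-tS}a)=f(\pi_ta)$. Put $a=a_0+\rho a_1$, with $a_0\in\ker S$ and $a_1\in\operatorname{im}S$. Differentiating $k$ times at $\rho=0$ gives
$$D^kf(a_0)\big[(e^{-tS}a_1)^{\otimes k}\big]=D^kf(\pi_ta_0)\big[(e^{tJ}a_1)^{\otimes k}\big]. \tag{5}$$

The left side is a finite sum $\sum c_\mu e^{\mu t}$ with constant coefficients. By (N1), the right side has polynomial growth as $t\to\pm\infty$. So every $\mu$ that occurs has real part zero, and (5) is a bounded trigonometric polynomial. The right side is definable, so it converges as $t\to\infty$. A trigonometric polynomial with a limit is constant.

Since this holds for every $k$, analyticity gives $f(e^{-tS}a)=f(a)$. The second observation forces $S=0$. Then $\gamma_t=\pi_t$ is a Nash arc, and it is constant by the first observation.

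Finally, the groups $\Gamma$ form a definable family as the weights and $W$ vary. Finite sets in a definable family have bounded size [21]. ∎

**Corollary 2.** *In the group of all invertible affine symmetries of $F$, the maps $x\mapsto g^tx+u$ with $g\in P_W$ and $u\in\ker W$ form a normal subgroup of finite index. The group $\{g\in\mathrm{GL}_n(\mathbb R):F(g^tx)=F(x)\text{ for all }x\}$ has the same Lie algebra as $P_W$.*

*Proof.* Proposition 3 defines a homomorphism $T\mapsto\gamma$ to the finite group $\Gamma$. Its kernel consists of the $T$ with $W\circ T=W$, which are the stated maps. ∎

The finite group cannot be omitted, since averaging a network over a finite linear group makes it invariant under that group.

## 6. Algebraic Attacks on Quantised Inputs

Over the reals, a network with $m<n$ has level sets of positive dimension even if it has no symmetry. Actual inputs are quantised. Let $Q_N=\{0,\frac1N,\dots,1\}$, with $N\ge2$. We show that on the grid $Q_N^n$, symmetry accounts for the output-preserving moves from almost every input.

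We need two counting theorems. A *block* is a connected definable set that is open in a semialgebraic $C^1$ submanifold. Fix $\eta>0$.

- **Pila [17, Theorem 3.6].** For a family of sets $X_w$ definable in an o-minimal structure, there are a constant $C$ and finitely many definable families of blocks with the following property. For all $w$ and $N$, the rational points of $X_w$ of height at most $N$ lie in at most $CN^\eta$ blocks from these families, each contained in $X_w$.
- **Habegger [18, Theorem 6].** Let $X$ be closed and definable in a polynomially bounded o-minimal structure. There are $c\ge1$ and $\delta\in(0,1]$ with the following property. For $\mu\ge1/\delta$ and all $N$, there are at most $cN^\eta$ sets $D_i\subseteq X$, each a connected open subset of the non-singular locus of a real algebraic set. Every point of $X$ at distance less than $c^{-1}N^{-\mu}$ from a rational point of height at most $N$ lies within $N^{-\delta\mu}$ of some $D_i$.

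**Proposition 4.** *Let $G$ be a smooth network on $\mathbb R^k$, and let $\eta>0$ and $\kappa\ge1$.*

1. *The zeros of $G$ in $Q_N^k$ lie in at most $CN^\eta$ affine subspaces on which $G$ vanishes. Here $C$ depends only on $\eta$ and the architecture.*
2. *There are $C,\lambda$, depending on $G,\eta,\kappa$, such that the points of $Q_N^k$ with $\|G\|\le N^{-\lambda}$ lie within $N^{-\kappa}$ of a union of at most $CN^\eta$ such subspaces.*

*Proof.* (1) Apply Pila's theorem to the zero sets of $G$ as the weights vary, and let $B$ be one of the blocks. For $p\in B$, let $A(p)$ be the affine hull of a sufficiently small neighbourhood of $p$ in $B$. Let $B'\subseteq B$ be the set where $A(\cdot)$ is locally constant. It is definable uniformly in $B$, so it has a bounded number of components. Hence $A(\cdot)$ takes a bounded number of values on $B'$.

The points near which $B$ is a Nash manifold are dense in $B$ and belong to $B'$. At such a point $p$, Theorem 1 shows that $G$ vanishes on $A(p)$. By density, every value of $A(\cdot)$ on $B'$ is taken at such a point. These finitely many subspaces are closed and cover the dense set $B'$, so they cover $B$.

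(2) Let $X$ be the zero set of $G$ in $[0,1]^k$. If $X$ is empty, any large $\lambda$ works by compactness. Otherwise apply Habegger's theorem in the structure $\mathbb R_{\rm an}$, with $\mu=(\kappa+1)/\delta$.

The Łojasiewicz inequality gives $\operatorname{dist}(q,X)\le C'\|G(q)\|^{a}$ on the cube, for some $C',a>0$. Choose $\lambda$ so that $C'N^{-a\lambda}<c^{-1}N^{-\mu}$ for all $N\ge2$. Each grid point in question then lies within $2N^{-\kappa-1}\le N^{-\kappa}$ of some $D_i$.

Each $D_i$ is a connected analytic manifold with Nash charts, and has the same affine hull as any one chart. By Theorem 1, $G$ vanishes on that hull. ∎

**Theorem 3.** *Let $F$ be a smooth network with minimal first layer $W$ and finite group $\Gamma$. Let $\eta>0$ and $\kappa\ge1$.*

1. *There is $C$, depending only on $\eta$ and the architecture, with the following property. For every $N$, for all but $CN^{n-1+\eta}$ points $x\in Q_N^n$, and for every $\tilde x\in Q_N^n$,*
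$$F(\tilde x)=F(x)\iff W\tilde x=\gamma(Wx)\ \text{ for some }\gamma\in\Gamma .$$
2. *There are $C,\lambda$, depending on $F,W,\eta,\kappa$, with the following property. For every $N$, for all but $CN^{n-1+\eta}$ points $x\in Q_N^n$, and for every $\tilde x\in Q_N^n$,*
$$\|F(\tilde x)-F(x)\|\le N^{-\lambda}\implies\|W\tilde x-\gamma(Wx)\|\le CN^{-\kappa}\ \text{ for some }\gamma\in\Gamma .$$

*Proof.* Apply Proposition 4 to $G(x,y)=F(x)-F(y)$. Each resulting subspace that is not dominant projects into a hyperplane of $\mathbb R^n$. Call $x$ exceptional if it lies within $1/N$ of one of these hyperplanes.

Write such a hyperplane as $\langle a,x\rangle=b$, with $\|a\|=|a_i|=1$. Points within $1/N$ of it satisfy $|\langle a,x\rangle-b|\le n/N$. Each grid line in direction $e_i$ contains at most $2n+1$ of them. So there are $O(N^{n-1+\eta})$ exceptional points in total.

Let $x$ be non-exceptional. In (1), if $F(\tilde x)=F(x)$, then $(x,\tilde x)$ lies on a dominant subspace of $Z$, and hence on some $Z_\gamma$ by Proposition 2. The converse holds because $Z_\gamma\subseteq Z$. In (2), the pair likewise lies within $N^{-\kappa}$ of some $Z_\gamma$, and the bound follows because $\Gamma$ is finite. ∎

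**Remark 1.** When $\Gamma$ is trivial, part (1) says that $\tilde x=x+u$ with $u\in\ker W$. This is the translation attack of [1]. If $W$ also has integer entries, part (2) with $\kappa=2$ gives the same exact conclusion for large $N$. Indeed, $NW(\tilde x-x)$ is then an integer vector of norm less than $1$.

**Example 1.** The exponent $n-1$ cannot be lowered. The network $\tanh(x_1+x_2)-\tanh(x_1-x_2)$ has $Wx=(x_1,x_2)$ and vanishes on the hyperplane $x_2=0$. On the grid points of this hyperplane, $Wx$ takes $N+1$ values. Once $N\ge|\Gamma|$, the equivalence in part (1) fails at all $(N+1)^{n-1}$ of them.

We can now decide when integrated gradients can be attacked. Fix any base-point. Let $p(N,\varepsilon)$ be the proportion of points of $Q_N^n$ that have an adversarial example in $Q_N^n$ for integrated gradients.

**Theorem 4.** *Let $F$ be a smooth network with minimal first layer $W$, and let $\eta>0$.*

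1. *If $\ker W$ contains an integer vector $u$ with $u_i\ne0$ for some non-dummy feature $i$, then $p(N,\varepsilon)=1-O(1/N)$ whenever $\varepsilon\ge\|u\|/N$.*
2. *Otherwise $p(N,\varepsilon)=O(\varepsilon+N^{-1+\eta})$. The term $\varepsilon$ can be omitted if $\Gamma$ is trivial.*

*In particular, as $\varepsilon\to0$ and $N\varepsilon\to\infty$, the proportion tends to $1$ in the first case and to $0$ in the second.*

*Proof.* The derivative $DF$ is invariant under translations by $\ker W$, and hence so is each $g_i$ in (2). For $w\in\ker W$ this gives
$$\mathrm{IG}_i(x+w)-\mathrm{IG}_i(x)=w_i\,g_i(x). \tag{6}$$

(1) The Taylor component of $g_i$ of degree $k$ at $x'$ is that of $\partial_iF$ divided by $k+1$. So the analytic map $g_i$ is not identically zero. Its zero set in the cube is a finite union of $\mathbb R_{\rm an}$-cells of dimension less than $n$. Each such cell projects injectively to a proper coordinate subspace, and so contains $O(N^{n-1})$ grid points.

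The point $x+u/N$ leaves the cube for only $O(N^{n-1})$ grid points $x$. At every remaining grid point, it is an adversarial example by (6).

(2) Let $x$ be non-exceptional in Theorem 3(1), and let $\tilde x$ be an adversarial example for $x$. Then $W\tilde x=\gamma(Wx)$ for some $\gamma\in\Gamma$. If $\gamma$ were the identity, $N(\tilde x-x)$ would be an integer vector in $\ker W$. It would then be supported on dummy features, where $g_i=0$, and (6) would leave the explanation unchanged.

So $\gamma$ is not the identity, and $\|\gamma(Wx)-Wx\|\le\|W\|\varepsilon$. The map $x\mapsto\gamma(Wx)-Wx$ is affine and non-zero, so this inequality holds on a proportion $O(\varepsilon+1/N)$ of the grid. Sum over the finitely many $\gamma$ and add the exceptional points. ∎

We end with two extensions. A *product network* is built from affine functions by linear combinations, arbitrary products, and the last two operations in (1). This covers dot-product attention, SwiGLU and the tanh approximation of GELU. Such a network can compute $x_1^2+x_2^2$, so Theorems 1 and 2 fail for it as stated. The classification survives if the first layer is allowed to be polynomial.

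**Theorem 5.** *Every product network factors as $F=f\circ P$, where $P$ is a polynomial map and $f$ is a smooth network with finite affine symmetry group $\Gamma$, in such a way that Proposition 3 and Theorem 3(1) hold with $P$ in place of $W$.*

*Proof.* Expand all products. Each unit becomes a linear combination of terms, each a monomial in $x$ multiplied by factors $\Phi(z)$ and $1/(1+\sum e^{z_i})$ whose arguments are earlier units. Let $d\ge1$ bound the degrees that occur, and let $V(x)\in\mathbb R^k$ list the non-constant monomials of degree at most $d$.

By induction along the network, $F=G\circ V$ for a smooth network $G$. Both $d$ and the architecture of $G$ depend only on the architecture of $F$. Write $G=f\circ W$ as in Definition 3, and put $P=W\circ V$. The group $\Gamma$ is finite by Theorem 2.

Let $T$ be a Nash symmetry of $F$. The network $G(a)-G(b)$ vanishes on the image of $x\mapsto(V(x),V(Tx))$. The affine hull of this image is dominant, since distinct monomials are linearly independent on every open set. Theorem 1 and Proposition 2 give $P\circ T=\gamma\circ P$.

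For the grid, note that $V(Q_N^n)\subseteq Q_{N^d}^k$. Apply Proposition 4(1) to $G(a)-G(b)$, with $N^d$ and $\eta/d$. Each subspace that is not dominant confines $x$ to the zeros of a non-zero polynomial of degree at most $d$. By the Schwartz–Zippel lemma, there are at most $d(N+1)^{n-1}$ such grid points. Proposition 2 handles the dominant subspaces. ∎

For networks that also contain ReLU or max-pooling units, the symmetries become local.

**Proposition 5.** *Let $F$ be built as in Definition 2 with the additional operation $\max(0,z)$, and let $\eta>0$. For all but $O(N^{n-1+\eta})$ points $x\in Q_N^n$, every $\tilde x\in Q_N^n$ with $F(\tilde x)=F(x)$ equals $T(x)$ for an affine map $T$ satisfying $F\circ T=F$ near $x$.*

*Proof.* Let $s$ assign a sign $+$, $0$ or $-$ to the argument of each ReLU unit. Replacing each unit by the corresponding linear branch gives a smooth network $F_s$. Let $H_s$ list the arguments in $F_s$ that are assigned $0$. The inputs with sign pattern $s$ are the zeros of $H_s$ that satisfy finitely many strict inequalities, and $F=F_s$ on them.

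For each pair $s,s'$, apply Proposition 4(1) to
$$\big(F_s(x)-F_{s'}(y),\ H_s(x),\ H_{s'}(y)\big),$$
and discard exceptional points as in Theorem 3. A remaining pair $(x,\tilde x)$ with equal outputs and patterns $s,s'$ lies on a dominant subspace where this map vanishes. That subspace contains the graph of an affine map $T$ with $T(x)=\tilde x$. The strict inequalities persist nearby, so $F\circ T=F$ near $x$. ∎

## 7. Conclusions and Future Work

The symmetries found in [1] are, up to a finite group, all the affine symmetries of a smooth network, and nonlinear semialgebraic symmetries reach no further points. On a fine grid they account for every output-preserving attack at almost every input. Whether integrated gradients can be attacked there is decided by the integer vectors in $\ker W$.

The results have three limits. They concern preservation of the output, exactly or to high precision, and do not exclude attacks that preserve only a label. The constants $C$ and $\lambda$ are not explicit, so the bounds are asymptotic in $N$ and certify no particular bit depth. Layer normalisation is not covered. Making the constants effective and classifying the symmetries that normalisation creates remain open.
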